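# A Queueing Analysis of the Unit Clause and Generalized Unit Clause Heuristics for the k-Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The heuristics UC and GUC of Chao and Franco are analyzed on random instances of k-SAT with $n$ clauses and $r$ variables, where $k\ge3$ is fixed and $n/r$ tends to a positive limit. A coupling shows that GUC does at least as well as a procedure in which the clauses independently request to be satisfied, and one queueing estimate handles that procedure. This gives short proofs of the Chao–Franco bound for UC and of their two flow conditions for GUC. One condition gives success with probability bounded away from zero, and the other with probability tending to one. The thresholds defined by these conditions are shown to be exact. Chao and Franco also fitted closed formulas to the thresholds for $4\le k\le40$. One formula is proved to be too large at $k=40$, so their theorem is false there as printed. Otherwise the formulas are only checked numerically, at selected values of $k$.

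## 1. Introduction

This paper gives a new analysis of two greedy algorithms for random k-SAT. Let $\lambda=\lim n/r$ and put

$$F_1(k)=\frac{3.09\cdot2^{k-2}}{k+1}\Big(\frac{k-1}{k-2}\Big)^{k-2},\qquad F_2(k)=\frac{1.845\cdot2^{k-2}}{k+1}\Big(\frac{k-1}{k-2}\Big)^{k-2}-1 .$$

Chao and Franco [4, Theorems 4–6] state three results.

- (A) For $k\ge3$ and $\lambda<\frac{2^{k-1}}k\big(\frac{k-1}{k-2}\big)^{k-2}$, UC succeeds with probability bounded away from 0.
- (B) For $4\le k\le40$ and $\lambda<F_1(k)$, GUC succeeds with probability bounded away from 0.
- (C) For $4\le k\le40$ and $\lambda<F_2(k)$, GUC succeeds with probability tending to 1.

Their argument for (B) and (C) has two parts. The first shows that GUC succeeds when certain flows, given by differential equations, stay below 1. These conditions define thresholds, which we call $\gamma_1(k)$ and $\gamma_2(k)$. The second part estimates the thresholds numerically at eleven values of $k$ and fits $F_1$ and $F_2$ to the estimates.

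In Section 4 we prove (A), and for every $k\ge3$ we prove (B) and (C) with $\gamma_1,\gamma_2$ in place of $F_1,F_2$. The failure probability in (C) is shown to be $O(1/r)$. Section 5, which is not needed for these proofs, shows that neither threshold can be raised. So our theorem is the strongest statement of this form, and the printed (B) or (C) holds for a given $k$ exactly when $F_i(k)\le\gamma_i(k)$. We prove that $F_1(40)>\gamma_1(40)$, which refutes (B) at $k=40$. We do not prove the remaining numerical comparisons. We report uncertified values for the same eleven $k$.

Several papers have returned to these algorithms. Chvátal and Reed [5] showed that a shortest-clause rule succeeds with probability tending to 1 in a smaller range. Frieze and Suen [7] studied the Markov chain of clause counts. They found the threshold $3.003\ldots$ of GUC for $k=3$, and reached about $1.817\cdot2^k/k$ for large $k$ with limited backtracking. The now standard proof is that of Achlioptas [1]; see [8] for a recent use with general $k$. It combines Wormald's concentration theorem, a lemma on the queue of unit clauses, and a separate treatment of the last steps. Coja-Oghlan [6] reaches higher densities with a different algorithm.

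Our proof of success does not track the clause counts of GUC. It needs no concentration theorem for them and no separate treatment of the last steps. All of its calculus concerns a single clause.

Lemma 1, the flow equations and the view of unit clauses as a queue come from [4]. The busy-period estimate in Lemma 3 is in the spirit of [5]. Lemma 2 is an exchange argument of the kind used in scheduling. Optimal heuristics were studied through differential equations in [2], and in [3], where GUC is found to be best in its class for XORSAT. Replacing a random order by independent uniform times is a familiar device, used for example in [9]. What we believe to be new is the comparison of GUC with independent requests.

## 2. k-Satisfiability and the Probabilistic Model

A clause is a set of literals on distinct variables, and it is satisfied when one of them is true. An instance from $M(n,r,k)$ consists of $n$ independent clauses, each uniform among the $k$-literal clauses on $r$ variables. Throughout, $k\ge3$ is fixed, $r\to\infty$, and $n/r\to\lambda\in(0,\infty)$. Constants may depend on $k$ and $\lambda$.

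## 3. The Algorithms UC and GUC

Each algorithm makes $r$ steps. A step sets one literal true, discards the clauses containing it, and deletes its complement from the other clauses.

- **UC** chooses a random unit clause and sets its literal.
- **GUC** chooses a random shortest nonempty clause and sets a random literal of it.

If there is no clause to choose, a random literal of an unset variable is used. A run *succeeds* if no clause ever becomes empty. Since unit clauses have priority, this is equivalent to the criterion in [4] that no two complementary unit clauses appear.

The *length* of a clause is its current number of literals, or $\infty$ once it is satisfied.

## 4. Analysis of UC and GUC

We first reduce both algorithms to a game played on the lengths.

**Lemma 1:** Condition on the literals set, the indices of the clauses chosen, and all lengths up to the time when $R$ variables remain. Then the unsatisfied clauses are independent and uniform among the clauses of their lengths on those variables. In the next step, each unchosen clause of finite length $i$ independently moves

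$$i\to i-1\ \text{ with probability }\frac i{2R},\qquad i\to\infty\ \text{ with probability }\frac i{2R},\tag{1}$$

and otherwise keeps its length.

**Proof:** Use induction on the steps. The choice of clause depends only on lengths and coin flips. The literal $l$ depends only on that clause and further coin flips, so the other clauses are independent of it. A clause of length $i$ contains $l$ with probability $i/2R$, and likewise $\bar l$. Given that it contains $\bar l$, or that it contains neither, what remains of it is uniform. ∎

In each step of the game, a *strategy* may *serve* one clause of positive finite length, making that length $\infty$. The other lengths then move by (1). The strategy may use the past and its own randomness, but has no information about future moves. It *wins* if no length reaches 0. By Lemma 1, UC and GUC are strategies, and winning means success.

**Lemma 2:** No strategy wins with greater probability than GUC.

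**Proof:** Let $P_R(a)$ be the probability that GUC wins from the list of lengths $a$ with $R$ steps left. It does not depend on the order of the list. We show by induction on $R$ that a strategy starting from a list $b\le a$, compared entrywise, wins with probability at most $P_R(a)$. We may assume that $b$ has no zero entry. The case $R=0$ is then trivial.

Suppose that the strategy serves clause $u$ and GUC serves clause $v$. Then $a_u\ge a_v\ge b_v$. So if we exchange entries $u$ and $v$ of GUC's list, it still dominates the other list after both services. If either player serves nothing, no exchange is needed.

Now move corresponding entries using a common uniform $U\in(0,1)$. A finite length $i$ drops by one if $U<i/2R$, and becomes $\infty$ if $U>1-i/2R$. This preserves the order, and the induction hypothesis applies. ∎

It is therefore enough to find one good strategy. In ours, each clause decides by itself when to ask for service.

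A *timetable* consists of $k$ independent uniform points of $(0,1)$, each marked true or false by a fair coin. Put $L(t)=\infty$ if a true point lies in $(0,t]$. Otherwise let $L(t)$ be the number of points after $t$.

A *request rule* is a random time $T\in(0,1)\cup\{\infty\}$ such that the event $T\le t$ is determined by the path of $L$ up to $t$ and an independent random seed. The rule has

- *order* $d$, where $1\le d<k$, if whenever $L$ reaches $d$, the request $T$ comes no later;
- *capacity* $c$ if $\Pr(T\in J)\le|J|/c$ for every interval $J\subseteq(0,1)$.

Divide $(0,1)$ into $r$ equal cells, cell $j$ corresponding to step $j$. Give each clause an independent seed and timetable, the timetable conditioned on having its points in distinct cells. The occupied cells form a uniform $k$-subset, so $L(j/r)$ moves exactly by (1). We may thus take $L(j/r)$ to be the length of the clause after step $j$, unless it has been served.

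A clause is *waiting* at step $j$ if $T\le(j-1)/r$ and its length is positive and finite. The *queue strategy* serves a random waiting clause whenever there is one.

**Lemma 3:** If the rule has order $d$ and capacity $c>\lambda$, then the queue strategy wins with probability at least $2^{-Cr^{1-d}}$ for large $r$, where $C$ does not depend on $r$.

**Proof:** Call a clause *late* if its first $k-1$ points are false and it is not served at or before the step of its last point. Let $H$ be the number of late clauses. The game is won exactly when every late clause has a true last point.

Once its last point has passed, a clause is never waiting, whatever the mark of that point. Hence the last marks have no effect on who is served or who is late. By Jensen's inequality,

$$\Pr(\text{win})=E\,2^{-H}\ge2^{-EH}.$$

To bound $EH$, fix the timetable and seed of one clause. Let $j$ be the cell of its $(k-d)$th point and $j'$ the cell of its last point. If the clause is late, it is waiting at steps $j+1,\dots,j'$.

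Let $a\le j$ be the last step up to $j$ at which no clause was waiting. Such a step exists, because none is waiting at step 1. In steps $a+1,\dots,j'$, a total of $m=j'-a$ other clauses are served. None of them was waiting at step $a$, so all made their requests in the $m$ cells preceding cell $j'$.

Fix $\rho\in(\lambda/c,1)$. The conditioning on distinct cells raises probabilities by a factor of at most $1+O(1/r)$. So for large $r$, the number of other clauses requesting in $m$ given cells is binomial with mean at most $\rho m$. By Chernoff's bound it reaches $m$ with probability at most $\theta^m$, where $\theta=\rho e^{1-\rho}<1$. Summing over $m\ge j'-j$, the clause is late with probability at most $\theta^{j'-j}/(1-\theta)$.

At most $r^{k-d}g^{d-1}$ of the $\binom rk$ sets of cells have $j'-j=g$. Therefore

$$EH\le\frac{n\,r^{k-d}}{(1-\theta)\binom rk}\sum_{g\ge1}g^{d-1}\theta^g=O(r^{1-d}).\qquad∎$$

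It remains to construct rules of large capacity. We use the flows of [4]. Write $\dot f=(1-t)\,df/dt$. Fix $c>0$ and start from

$$w_{k-1}(t)=\tfrac{kc}2(1-t)^{k-1}.$$

Suppose that $w_i$ has been defined. If $w_i\le1$ on $[0,1)$, stop and say that $c$ has *depth* $i$. Otherwise put $t_i=\inf\{t:w_i(t)>1\}$. If $i=1$, stop and say that $c$ has depth 0. If $i\ge2$, let $w_{i-1}=0$ on $[0,t_i]$, and continue it by

$$\dot w_{i-1}=\tfrac i2(w_i-1)-\big(\tfrac i2-1\big)w_{i-1}\quad\text{until }w_{i-1}\text{ first exceeds }1,\tag{2a}$$

$$\dot w_{i-1}=\tfrac i2w_i-(i-1)w_{i-1}\quad\text{from then on.}\tag{2b}$$

In terms of $y_i=2(1-t)w_{i-1}/i$, these equations read

$$y_i'=w_i-2w_{i-1}-p_i,\tag{3}$$

with $p_i=1-w_{i-1}$ in (2a) and $p_i=0$ in (2b). They are equations (10c) and (10d) of [4] without the error terms. Define

$$\gamma_d(k)=\sup\{c:\ c\text{ has depth at least }d\},\qquad d=1,2.$$

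For example, if $k=3$ and $c>2/3$, then (2a) gives $w_1=\frac{3c}4t(2-t)+\ln(1-t)$. Hence $\gamma_2(3)=2/3$ and $\gamma_1(3)=3.003\ldots$, in agreement with [7].

**Lemma 4:** Put $t_k=0$. Each flow $w_i$ increases strictly from time $t_{i+1}$ to some time $\tau_i\le1$, and decreases strictly afterwards. Here $\tau_{k-1}=0$, $\tau_{i-1}\ge\tau_i$ and $\tau_{i-1}>t_i$.

**Proof:** Use downward induction. The right sides of (2a) and (2b) agree when $w_{i-1}=1$, so $v=\dot w_{i-1}$ is continuous on $[t_i,1)$. Differentiating gives $\dot v+\alpha v=\frac i2\dot w_i$ with $\alpha$ piecewise constant. Thus $v$, multiplied by a positive integrating factor, rises and falls with $w_i$.

Initially $v=\frac i2(w_i(t_i)-1)$. This is positive if $i=k-1$. If $i<k-1$ it is zero, and $t_i<\tau_i$. In both cases $v$ is positive just after $t_i$, stays positive up to $\tau_i$, and changes sign at most once. ∎

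**Lemma 5:** If $c$ has depth $d\ge1$, there is a request rule of order $d$ and capacity $c$.

**Proof:** Put $t_d=\tau_d$. For $d<i<k$, call $(t_i,t_{i-1}]$ *phase* $i$. By Lemma 4, $0<w_{i-1}\le1$ in this phase. A clause that has not yet requested behaves as follows.

- In phase $i$ it requests at once on dropping to length $i-1$. While at length $i$, it requests at rate $h_i=(1-w_{i-1})/y_i$.
- After $t_d$ it requests only on dropping to length $d$.

This rule has order $d$. Set $h_i=0$ outside phase $i$, and put

$$\tilde y_i=c\Pr(T>t,\ L(t)=i),\qquad \tilde w_{i-1}=\frac{i\,\tilde y_i}{2(1-t)}.$$

At length $i$, false points and true points each arrive at rate $i/(2(1-t))$. Hence $\tilde w_{k-1}=w_{k-1}$. For $d<i<k$, the function $\tilde y_i$ vanishes up to $t_i$ and then satisfies

$$\tilde y_i'=\tilde w_i-2\tilde w_{i-1}-h_i\tilde y_i .$$

Once we know that $\tilde w_i=w_i$, this is the linear equation (3) satisfied by $y_i$. The difference $\tilde y_i-y_i$ starts at 0, and its absolute value cannot grow because $h_i\ge0$. By downward induction, $\tilde w_i=w_i$ for $i>d$, and $\tilde w_d=w_d$ up to $t_d$.

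So in phase $i$, the density of $T$ multiplied by $c$ is $w_{i-1}+h_iy_i=1$. After $t_d$ it is $\tilde w_d$, and we must show that $\tilde w_d\le1$. This is immediate if $d=k-1$, and there is nothing to show if $t_d=1$.

Otherwise the right side of (2a), with $i=d+1$, vanishes at $t_d$. Since $w_d\le1$, this gives $\frac{d+1}2w_{d+1}(t_d)\le d$. By Lemma 4, $w_{d+1}$ decreases from then on. As $\tilde w_d$ now obeys (2b), we have $\dot{\tilde w}_d\le d(1-\tilde w_d)$, so $\tilde w_d$ stays at most 1. ∎

The main results follow.

**Theorem 1:** Let $k\ge3$ and $\lambda<\frac{2^{k-1}}k\big(\frac{k-1}{k-2}\big)^{k-2}$. Then UC succeeds under $M(n,r,k)$ with probability bounded away from 0 as $r\to\infty$.

**Proof:** Let a clause request when $L$ reaches 1. The waiting clauses are the unit clauses, so the queue strategy is UC. The density of $T$ is $k(k-1)2^{1-k}t^{k-2}(1-t)$. Its maximum, at $t=\frac{k-2}{k-1}$, is the reciprocal of the stated bound. Apply Lemma 3 with $d=1$. ∎

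**Theorem 2:** Let $k\ge3$ and let instances be drawn from $M(n,r,k)$.

a) If $\lambda<\gamma_1(k)$, GUC succeeds with probability bounded away from 0 as $r\to\infty$.

b) If $\lambda<\gamma_2(k)$, GUC succeeds with probability $1-O(1/r)$.

**Proof:** Choose $c>\lambda$ of depth at least 1, respectively at least 2. Apply Lemmas 5, 3 and 2. ∎

Simpler rules give closed formulas without any flows. For $k\ge4$, requesting when $L$ reaches 2 has density $k\binom{k-1}2 2^{2-k}t^{k-3}(1-t)^2$. Lemmas 2 and 3 then give the conclusion of b) for $\lambda<\frac{2^k}{8k}\frac{k-1}{k-2}\big(\frac{k-1}{k-3}\big)^{k-3}$, which is the range in [5].

## 5. Exactness of the Thresholds and the Fitted Formulas

Given $y_1,\dots,y_k$, write $Y_i=y_1+\dots+y_i$, $w_{i-1}=iy_i/(2(1-t))$ and $w_k=0$. Summing equations of the form (3) gives

$$Y'=AY-S,\qquad S_i=p_1+\dots+p_i.\tag{4}$$

Here $(AY)_1=(Y_2-2Y_1)/(1-t)$ and, with $Y_{k+1}=Y_k$,

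$$(AY)_i=\frac{(i+1)(Y_{i+1}-Y_i)-iY_i+\sum_{2\le l<i}Y_l}{2(1-t)}\qquad(i\ge2).$$

**Theorem 3:** Let $k\ge3$. If $\lambda>\gamma_1(k)$, the success probability of GUC tends to 0. If $\lambda>\gamma_2(k)$, it is bounded away from 1 as $r\to\infty$.

**Proof:** Take the flows for $c=\lambda$. The depth is $q-1$, where $q=1$ in the first case and $q\in\{1,2\}$ in the second. If $q=2$, put $y_1=0$. If $q=1$, put $y_1=0$ up to $t_1$ and continue it by (3) with $p_1=1$. Choose $t^*<1$ slightly larger than $t_q$, so that $y_q>0$ on $(t_q,t^*]$, and call this interval phase $q$.

Equation (4) holds on $[0,t^*]$ with a Lipschitz probability vector $p$. In phase $i\ge2$ we have $p_{i-1}=w_{i-1}$ and $p_i=1-w_{i-1}$, and in phase 1 we have $p_1=1$. In particular $0\le S_i\le1$, and $S_i=1$ whenever $Y_i>0$.

Let $N_i(j)$ count the clauses with lengths in $\{1,\dots,i\}$ after $j$ steps, and let $\chi_i$ be the indicator of $N_i>0$. Put $X=N-rY(j/r)$. By Lemma 1, for $j<t^*r$ the increment of $X$ has bounded second moment and conditional mean

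$$AX/r-(\chi-S)+O(1/r).$$

Moreover $X_i(\chi_i-S_i)\ge0$. If $N_i=0$, both factors are at most 0. If $N_i>0$, then either $S_i=1$, or $Y_i=0$ and both factors are at least 0. Hence

$$E|X(j+1)|^2\le(1+C/r)\,E|X(j)|^2+C.$$

Since $|X(0)|=o(r)$, we obtain $E|X(j)|^2=o(r^2)$ uniformly for $j\le t^*r$.

If $q=1$, there are $\Omega(r)$ unit clauses at step $\lfloor t^*r\rfloor$ with probability tending to 1. They are independent and uniform, so two are complementary with probability tending to 1.

If $q=2$, there are $\delta>0$ and $\delta r$ steps at each of which, with probability $1-o(1)$, at least $\delta r$ clauses have length 2. Given this, and given the contents of the unit clauses, two unchosen 2-clauses both lose a literal with probability bounded below. Their remaining literals are then complementary with probability at least $1/2r$.

Let $P$ be the success probability. Each of these steps produces the first complementary pair with probability at least $\delta'(P-o(1))/r$, for a constant $\delta'>0$. These events are disjoint and imply failure, so $1-P\ge\delta\delta'(P-o(1))$. ∎

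By Theorems 2 and 3, statements (B) and (C) reduce to the inequalities $F_i(k)\le\gamma_i(k)$. The table below gives the maximum of $w_1$ at $c=F_1(k)$ and of $w_2$ at $c=F_2(k)$, each continued by (2a) throughout. An entry below 1 means that the inequality holds. The entries come from approximate quadrature, with the earliest phases estimated for $k\ge12$. They carry no error bounds and are not used in any proof.

| $k$ | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 | 30 | 40 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\max w_1$ | .989 | .922 | .910 | .918 | .933 | .947 | .960 | .972 | .982 | 1.015 | 1.034 |
| $\max w_2$ | .899 | .932 | .965 | .972 | .973 | .973 | .974 | .976 | .978 | .989 | .997 |

These values support (C) throughout, and (B) up to $k=20$. The failure of (B) at $k=40$ can be proved with five elementary integrals.

**Theorem 4:** $\gamma_1(40)\le2.02\cdot2^{40}/40<F_1(40)$. Consequently (B) is false for $k=40$.

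**Proof:** The second inequality follows from $(39/38)^{38}>2.683$. Put $c=2.02\cdot2^{40}/40$, and suppose that the first inequality fails. Lemma 5 then supplies a rule of order 1 and capacity $c$.

For this rule let $y_i=c\Pr(T>t,\ L(t)=i)$. Then $y_1=0$, and (4) holds with $S_i$ equal to $c$ times the density of requests made at lengths at most $i$. Hence $S_i\le1$. Also $Y_2/(1-t)\le1$, because every drop to length 1 before a request triggers one.

Write $x=1-t$ and choose

$$x_6=1,\quad x_5=.25,\quad x_4=.205,\quad x_3=.15,\quad x_2=.09,\quad x_1=.02,$$

with $x_i=1$ for $i>6$. Define $Z$ by $Z(0)=Y(0)$ and $Z_1=0$. For $i\ge2$, hold $Z_i$ constant until $x$ reaches $x_i$, and let $Z_i'=(AZ)_i-1$ afterwards. We have $Y\ge0$ and $S\le1$, and the off-diagonal entries of $A$ are nonnegative. The comparison principle for linear differential inequalities, applied between successive switching times, gives $Z\le Y$.

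The flows of $Z$ obey (2a) and (2b), with switches at the prescribed points $x_i$. The functions

$$u_i=2.02\cdot2^i\binom{39}ix^i(1-x)^{39-i}$$

solve (2b). So for $x\le x_i$ we can write $w_i=u_i-x^iE_i$, where the $E_i$ are polynomials with $E_6=0$ and $dE_{i-1}/dx=-\frac i2E_i$. The constant of integration in $E_{i-1}$ is fixed by solving (2a):

$$w_{i-1}(x_{i-1})=\frac i2\,x_{i-1}^{\,i/2-1}\int_{x_{i-1}}^{x_i}\big(u_i-x^iE_i-1\big)\,x^{-i/2}\,dx .$$

Each integrand is a finite sum of powers of $\sqrt x$. The next table gives the contributions of the three terms, with $z=x_i-x$. The coefficients are rounded, and the last four columns are correct to within $.001$.

| $i$ | $E_i$ | from $u_i$ | from $x^iE_i$ | from $1$ | $w_{i-1}(x_{i-1})$ |
|---|---|---|---|---|---|
| 6 | $0$ | 2.6769 | 0 | 1.4063 | 1.2706 |
| 5 | $801.8$ | 1.6056 | .2080 | .4291 | .9685 |
| 4 | $317.5+2004.6z$ | 1.6426 | .1923 | .5366 | .9137 |
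| 3 | $154.3+855.5z+2004.6z^2$ | 1.8236 | .2022 | .6762 | .9452 |
| 2 | $66.02+319.3z+822.0z^2+1002.3z^3$ | 2.8039 | .2918 | 1.5041 | 1.0080 |

At $x=.02$ we get $1<w_1=Z_2/x\le Y_2/x\le1$, a contradiction. The last assertion follows from Theorem 3. ∎

## 6. Conclusions

For fixed $k\ge3$, the success of both UC and GUC follows from one estimate on a queue of independent requests. Because GUC is the best strategy that sees only lengths, every request rule gives a lower bound for it. The flow equations of Chao and Franco describe rules that attain its exact thresholds.

Their closed formulas should be read as approximations to $\gamma_1$ and $\gamma_2$. The first is too large at $k=40$. Determining rigorously every $k$ for which each formula holds would require a certified evaluation of (2a) and (2b), which we have not carried out.

## References

[1] Achlioptas, D., "Lower bounds for random 3-SAT via differential equations," *Theoretical Computer Science* **265** (2001), pp 159–185.

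[2] Achlioptas, D. and Sorkin, G.B., "Optimal myopic algorithms for random 3-SAT," Proc. 41st Symposium on Foundations of Computer Science (2000).

[3] Altarelli, F., Monasson, R. and Zamponi, F., "Relationship between clustering and algorithmic phase transitions in the random k-XORSAT model and its NP-complete extensions," arXiv:0709.0367.

[4] Chao, M.T. and Franco, J., "Probabilistic analysis of a generalization of the unit clause literal selection heuristic for the k-satisfiability problem," Indiana University Technical Report 165 (1985); journal version in *Information Sciences* **51** (1990). Numbering and constants are quoted from the report.

[5] Chvátal, V. and Reed, B., "Mick gets some (the odds are on his side)," Proc. 33rd Symposium on Foundations of Computer Science (1992), pp 620–627.

[6] Coja-Oghlan, A., "A better algorithm for random k-SAT," arXiv:0902.3583.

[7] Frieze, A. and Suen, S., "Analysis of two simple heuristics on a random instance of k-SAT," *Journal of Algorithms* **20** (1996), pp 312–355.

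[8] Larsson, J. and Markström, K., "Biased random k-SAT," arXiv:1906.05127.

[9] Paturi, R., Pudlák, P., Saks, M.E. and Zane, F., "An improved exponential-time algorithm for k-SAT," Proc. 39th Symposium on Foundations of Computer Science (1998).
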